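\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf Fading Prejudice and an $N^{2/3}$ Law\\ for the Cooperative Learning of a Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a team of $N$ agents can learn from its best member, in the cooperative learning model of De Pasquale and Valcher, if all prejudices and coefficients must be chosen without knowing who that member is. Stubborn teams and unprejudiced teams both need a worst-case time at least linear in $N$. Teams whose prejudices fade slowly can do much better. For every $\eps\in(0,1/2]$, the least worst-case time needed to reduce the largest expertise gap to a fraction $\eps$ of its initial value is, up to absolute constants, $\min\{N,(N^2/\eps)^{1/3}\}$. The lower bound covers every initial appraisal network and all heterogeneous coefficients, and a suitably tuned ring attains it. For fixed $\eps$ and a perception coefficient common to all agents, we also find the exact leading constant as $N\to\infty$.
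\end{abstract}

\section{Introduction}

A newly formed team often contains someone who already masters the task at hand, before anybody knows who that person is. The theory of Transactive Memory Systems \cite{Wegner} describes how a group comes to locate and use such knowledge. For a team that performs the task every day, the time this takes matters as much as the final outcome.

In Mei et al.\ \cite{Mei} and Huang et al.\ \cite{Huang} the members of a team learn one another's fixed skills and divide the work accordingly. In Askarisichani et al.\ \cite{Ask} interpersonal influence drifts toward relative expertise. In De Pasquale and Valcher \cite{DPV} this drift is coupled with a law for expertise itself: an agent improves when it falls short of the team average that it perceives, and never gets worse. It is shown there that everybody approaches the best initial level if no agent is stubborn, or if all are stubborn and the appraisal graph is strongly connected. No bound on the time is given.

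In this paper we ask whether a prejudice that carries \emph{no information} about the skills can shorten that time, and by how much. We fix the initial appraisals and all coefficients first, and then take the worst initial expertise. At the two ends of the model, stubborn agents and agents with no prejudice, the best time needed to halve the largest gap is of order $N$. In between it drops to order $N^{2/3}$, and no choice of the parameters does better. More precisely, we obtain:
\begin{itemize}
\item the optimal order $\min\{N,(N^2/\eps)^{1/3}\}$, over all parameters, for every $N\ge2$ and every relative accuracy $\eps\le1/2$ (Theorem \ref{main});
\item the optimal order, at accuracy $1/2$, for each value of a common perception coefficient $\lambda$ (Theorem \ref{tradeoff});
\item the exact leading constant, for fixed $\eps\le 1/2$ and $N\to\infty$, among teams with a common $\lambda$ (Theorem \ref{sharp}).
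\end{itemize}

The gain needs both equations of the model. While the prejudices last, the expert has the attention of a few colleagues, and about $\lambda^{-1/2}$ of them are trained. After about $1/\lambda$ days attention is spread over the whole team. The trained agents keep their skill, so there are now $\lambda^{-1/2}$ teachers, and the others learn in about $N\lambda^{1/2}$ days. The two delays balance at $\lambda=N^{-2/3}$. Most of our work goes into showing that no network and no mixture of attitudes improves on this order.

That slow or partly isolated members may benefit a group is an established idea in organization science. See the simulation studies of March \cite{March}, Lazer and Friedman \cite{Lazer} and Fang et al.\ \cite{Fang}. There, preserving diversity improves the long-run outcome. Here the target level is given, and the gain is in speed. In Ballotta et al.\ \cite{Ballotta} a vanishing stubbornness is added to linear consensus, and is found to slow it down. In Xiao and Boyd \cite{XB} fixed weights are optimized for fast linear averaging. In Olshevsky and Tsitsiklis \cite{OT} a quadratic lower bound is proved for smooth time-invariant averaging rules on a line. From \cite{OT} we borrow the worst-case notion of convergence time and, in Section V, the idea of testing the dynamics near consensus. These spectral results do not apply to our one-sided, time-varying dynamics. Finally, contacts that change freely can spread information in logarithmic time \cite{Pittel}, whereas here the network changes only through the appraisal equation. We know of no earlier determination of the optimal learning time for this model.

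{\bf Notation}. We write $x_+=\max\{x,0\}$ and set $0^0=1$. The symbols ${\bf e}_j$, ${\bf 1}_N$ and $I_N$ denote the $j$-th canonical vector, the all-ones vector and the identity matrix. Maxima of vectors and inequalities between them are entrywise. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. The \emph{ring} is the $N\times N$ permutation matrix $R$ with unit entries in positions $(i,i-1)$, indices being taken modulo $N$.

\section{The Model and its Learning Time}

Consider $N\ge2$ agents. On day $t$, agent $i$ has expertise $y_i(t)$ and gives weight $m_{ik}(t)$ to agent $k$. The model of \cite{DPV} is
\begin{align}
M(t+1)&=(I_N-\Lambda)M(t)+\Lambda\frac{{\bf 1}_N{\bf y}^\top(t)}{\|{\bf y}(t)\|_1},\label{M}\\
{\bf y}(t+1)&={\bf y}(t)+L\max\{M(t){\bf y}(t)-{\bf y}(t),0\}.\label{y}
\end{align}
The diagonal matrices $\Lambda$ and $L$ contain the perception coefficients $\lambda_i\in[0,1]$ and the learning coefficients $\ell_i\in(0,1]$. Agent $i$ is \emph{stubborn} if $\lambda_i=0$ and \emph{unprejudiced} if $\lambda_i=1$. The following holds throughout.

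\textbf{Assumption 1} [\textit{Initial data}]. The prejudice matrix $P=[p_{ik}]:=M(0)$ is row stochastic, and ${\bf y}(0)\in(0,1]^N$ is not a multiple of ${\bf 1}_N$.

By \cite[Proposition 1 and Lemma 2]{DPV}, $M(t)$ is always row stochastic, each $y_i(t)$ is nondecreasing, and $\alpha:=\max_iy_i(t)$ is constant. An agent with $y_j(0)=\alpha$ is an \emph{expert}. Define the \emph{gaps}
$$f_i(t):=\frac{\alpha-y_i(t)}{\alpha-\min_ky_k(0)}\in[0,1].$$
They are nonincreasing and satisfy
\begin{equation}\label{f}
{\bf f}(t+1)={\bf f}(t)-L\max\{{\bf f}(t)-M(t){\bf f}(t),0\}.
\end{equation}
Let $F(t)$ be their maximum and $g(t)$ their mean. Note that $F(0)=1$.

We call $(P,\Lambda,L)$ a \emph{design}. Its \emph{learning time} $T_\eps(P,\Lambda,L)$ is the least $t$ such that $F(t)\le\eps$ for every ${\bf y}(0)$ allowed by Assumption 1, and is $\infty$ if there is no such $t$. A design may depend on $N$ and $\eps$, but not on ${\bf y}(0)$. We always take $\eps\in(0,1/2]$.

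Solving \eqref{M} gives
\begin{equation}\label{sol}
m_{ik}(t)=(1-\lambda_i)^tp_{ik}+\sum_{s=0}^{t-1}\lambda_i(1-\lambda_i)^{t-1-s}\frac{y_k(s)}{\|{\bf y}(s)\|_1}.
\end{equation}
The coefficients in the sum add up to $\eta_i(t):=1-(1-\lambda_i)^t$. This sequence is nondecreasing and concave, and $\eta_i(0)=0$. For $0\le s\le t$ and $t\geq1$ we have
\begin{equation}\label{eta}
\tfrac12\min\{1,\lambda_it\}\le\eta_i(t)\le\lambda_it,\qquad \eta_i(s)\ge\tfrac st\,\eta_i(t).
\end{equation}
When $\Lambda=\lambda I_N$ we simply write $\eta(t)$.

The next lemma measures how trained agents pull up the rest of the team.

\begin{lemma}\label{pull}
Let $\Lambda=\lambda I_N$, let $\ell=\min_i\ell_i$, and let $K$ be a set of agents.
\begin{itemize}
\item[i)] If $m_{ik}(t)\ge\mu\ge0$ for all $i$ and all $k\in K$, then
$$F(t+1)\le F(t)-\ell\mu\sum_{k\in K}(F(t)-f_k(t)).$$
\item[ii)] Suppose $f_k(t_0)\le\gamma<1$ for all $k\in K$. Then for $t\ge t_0$ one may take $\mu=(1-\gamma)\eta(t-t_0)/N$. Moreover, for every integer $h\ge1$,
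$$F(t_0+2h)\le\gamma+e^{-\ell(1-\gamma)|K|\min\{h,\lambda h^2\}/(2N)}.$$
\end{itemize}
\end{lemma}

\begin{proof}
i) By \eqref{f}, $f_i(t+1)\le(1-\ell_i)F(t)+\ell_i\sum_km_{ik}(t)f_k(t)$. The right side equals $F(t)-\ell_i\sum_km_{ik}(t)(F(t)-f_k(t))$, and each term of this sum is nonnegative.

ii) For $s\ge t_0$ and $k\in K$ we have $y_k(s)\ge(1-\gamma)\alpha$ and $\|{\bf y}(s)\|_1\le N\alpha$. So \eqref{sol} gives the value of $\mu$. By i), $F(t+1)-\gamma\le(1-\ell\mu|K|)(F(t)-\gamma)$. We iterate this and use
\begin{equation}\label{sumeta}
\sum_{s<2h}\eta(s)\ge h\,\eta(h)\ge\tfrac12\min\{h,\lambda h^2\}.
\end{equation}
\end{proof}

\section{Learning time when prejudices fade slowly}

We begin with the designs that will turn out to be optimal. Set
$$w_r:=(1-\lambda)^{r(r-1)/2},\qquad w_\infty:=0.$$

\begin{proposition}\label{ring}
Consider the design $(R,\lambda I_N,I_N)$.
\begin{itemize}
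\item[i)] For every $\lambda\in[0,1]$, $F(N-1)\le\lambda N^2/2$.
\item[ii)] If $N^{-2}\le\lambda\le1$, then $T_\eps\le35\beta$, where
$$\beta:=\max\{N(\lambda/\eps)^{1/2},\,N^{1/2}(\lambda\eps)^{-1/4}\}.$$
\end{itemize}
\end{proposition}

\begin{proof}
Let $j$ be an expert. Since $L=I_N$ and $m_{i,i-1}(r)\ge(1-\lambda)^r$, we have $1-f_i(r+1)\ge(1-\lambda)^r(1-f_{i-1}(r))$. By induction on $r$ and monotonicity in $t$,
\begin{equation}\label{front}
f_{j+r}(t)\le1-w_r\le\lambda r^2/2,\qquad 0\le r\le t.
\end{equation}
This proves i).

For ii), let $t\ge t_0:=\lfloor\lambda^{-1/2}\rfloor$ and write $F=F(t)$. We may assume that $F$ stays positive on the days considered. Let $K$ consist of the agents $j+r$ with $0\le r<\sqrt{F/\lambda}$. They are distinct because $\lambda^{-1/2}\le N$, so $|K|\ge\sqrt{F/\lambda}$. By \eqref{front}, their gaps on day $t_0$ are at most $F/2\le1/2$. Lemma \ref{pull} yields
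$$F(t+1)\le F-\frac{\eta(t-t_0)}{4N\sqrt\lambda}F^{3/2}.$$
By convexity of $x^{-1/2}$, it follows that $F(t+1)^{-1/2}\ge F^{-1/2}+\eta(t-t_0)/(8N\sqrt\lambda)$. Summing and using \eqref{sumeta},
$$F(t_0+2h)^{-1/2}\ge\frac{\min\{h,\lambda h^2\}}{16N\sqrt\lambda}.$$
For $h=\lceil16\beta\rceil$ the right side is at least $\eps^{-1/2}$. Finally, $1\le t_0\le N^{1/2}\lambda^{-1/4}\le\beta$, so $t_0+2h\le35\beta$.
\end{proof}

At a fixed accuracy, the order $N^{2/3}$ can also be reached with symmetric prejudices and unequal learning coefficients.

\begin{example}
Fix $\eps$ and $\ell>0$, and suppose that all $\ell_i\ge\ell$. Split the team into groups of sizes between $N^{1/3}/2$ and $2N^{1/3}$, and let each agent's prejudice be uniform over its own group. Take $\Lambda=\lambda I_N$ with $\lambda=\xi N^{-2/3}$.

Let $q$ be the size of a group containing an expert, and $G(t)$ its largest gap. By \eqref{f}--\eqref{eta}, $G(t+1)\le(1-\ell/q)G(t)+\lambda t$, so $G(t)\le e^{-\ell t/q}+\lambda t^2/2$. If $\xi>0$ is small enough in terms of $\eps$ and $\ell$, then $G(t_0)\le\eps/2$ at $t_0=\lceil(q/\ell)\log(4/\eps)\rceil$. Apply Lemma \ref{pull} ii) to this group, with $h$ a large multiple of $N^{2/3}$. It gives $T_\eps\le C(\eps,\ell)N^{2/3}$.
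\end{example}

\section{Learning time when the design is arbitrary}

In this section $P$, $\Lambda$ and $L$ are unrestricted. In particular, stubborn and non-stubborn agents may coexist. We test the design on $N$ initial conditions.

\textbf{Assumption 2} [\textit{A single expert}]. For some $j$, we have $y_j(0)=1$ and $y_i(0)=1/2$ for all $i\ne j$.

Then ${\bf f}(0)={\bf 1}_N-{\bf e}_j$, and we write $g_j(t)$ for the mean gap. All expertise levels stay in $[1/2,1]$, so \eqref{sol} takes the form
$$m_{ik}(r)=(1-\eta_i(r))p_{ik}+\eta_i(r)u_{ik}(r),$$
where $u_{i\cdot}(r)$ is a probability vector, depending on $j$, with
\begin{equation}\label{u}
1/(2N)\le u_{ik}(r)\le2/N.
\end{equation}
Let $d_i(r)=\ell_i$ if $y_i(r+1)>y_i(r)$, and $d_i(r)=0$ otherwise. Along the trajectory,
\begin{equation}\label{lin}
f_i(r+1)=(1-d_i(r))f_i(r)+d_i(r)\sum_km_{ik}(r)f_k(r).
\end{equation}

We represent \eqref{lin} by a walk running backward in time, as in the classical duality for the voter model \cite{HL}, and we mark some of its moves. Fix a horizon $t\ge1$ and choose an agent $X_t$ uniformly at random. On day $r=t-1,t-2,\dots,0$, the walk passes from $X_{r+1}=i$ to $X_r$ by the following rules, using fresh randomness each time.
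\begin{itemize}
\item With probability $1-d_i(r)$ it waits at $i$. Otherwise it makes a \emph{move}.
\item A move is \emph{marked} with probability $\eta_i(t)$.
\item A marked move is a \emph{jump} with probability $\eta_i(r)/\eta_i(t)$, which is at least $r/t$ by \eqref{eta}.
\item A jump lands according to $u_{i\cdot}(r)$. Any other move lands according to $p_{i\cdot}$.
\end{itemize}
Let $\PP_j$ be the law of this process. By \eqref{lin}, given the history of the walk down to $X_r=k$, the probability that $X_0\ne j$ is $f_k(r)$. In particular,
\begin{equation}\label{dual}
\PP_j(X_0=j)=1-g_j(t).
\end{equation}

The marking probabilities depend neither on the day nor on the expert, and this makes a bound for all designs possible. For integers $1\le s\le t$ and $n\ge0$, let $A(s,n)$ be the event that $X_0=j$ and at most $n$ marked moves occur on days $r<s$. Lemma \ref{marks} in the Appendix states that, if $\zeta\in(0,1]$ and $\eta_i(s)\ge\zeta\eta_i(t)$ for all $i$, then
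\begin{equation}\label{key}
\frac1N\sum_{j=1}^N\PP_j(A(s,n))\le14\sqrt{\frac{t(n+1/\zeta)}N}.
\end{equation}
The choice $\zeta=s/t$ is always allowed. Note also that $A(s,s)=\{X_0=j\}$.

\begin{proposition}\label{coeff}
There is an absolute constant $c>0$ such that, for every design and every $\lambda\in(0,1]$:
\begin{itemize}
\item[i)] if all $\lambda_i\in\{0\}\cup[\lambda,1]$, then $T_{1/2}\ge cN\lambda^{1/2}$;
\item[ii)] if all $\lambda_i\le\lambda$, then $T_{1/2}\ge c\min\{N,N^{1/2}\lambda^{-1/4}\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $t=T_{1/2}$ is finite. By \eqref{dual}, $\PP_j(X_0=j)\ge1/2$ for every $j$. Put $s=\min\{t,\lceil\lambda^{-1/2}\rceil\}\le2\lambda^{-1/2}$.

i) The value $\zeta=\lambda^{1/2}/2$ is allowed. This is trivial if $s=t$, and follows from \eqref{eta} otherwise. With $n=s$, \eqref{key} gives $1/2\le14(4t\lambda^{-1/2}/N)^{1/2}$.

ii) The expected number of marked moves on days $r<s$ is at most $s\lambda t\le2\lambda^{1/2}t$. For $n=\lfloor8\lambda^{1/2}t\rfloor$, Markov's inequality gives $\PP_j(A(s,n))\ge1/4$. Take $\zeta=s/t$, so that $1/\zeta\le1+\lambda^{1/2}t$. Then \eqref{key} gives $t+9\lambda^{1/2}t^2\ge N/56^2$.
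\end{proof}

We now remove all conditions on the coefficients and keep track of the accuracy. Set
$$\TT(N,\eps):=\min\{N,(N^2/\eps)^{1/3}\}.$$
By \eqref{key}, a walk that reaches a typical expert must collect many marks. Each mark carries a risk of jumping away, and we show that these risks add up to a gap larger than $\eps$.

\begin{proposition}\label{lower}
Under Assumption 2, for every design and every $t\ge1$, the fraction of indices $j$ such that $g_j(t)\le\eps$ is at most $8000\sqrt{t/\TT(N,\eps)}$.
\end{proposition}

\begin{proof}
We may assume $t\le\TT:=\TT(N,\eps)$. Let $q=\max\{32,\lceil9\sqrt{\eps t}\,\rceil\}$. Then
$$qt/N\le32(t+\eps^{1/2}t^{3/2})/N\le64\,t/\TT,$$
so it suffices to bound the fraction by $1000\sqrt{qt/N}$.

If $t\le q^2$, use \eqref{key} with $s=n=\lceil\sqrt t\,\rceil$ and $\zeta=s/t$. The average of $1-g_j(t)$ is then at most $14\sqrt{2qt/N}$, and Markov's inequality gives the claim.

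Now let $t>q^2$. Put $t_k=8^kq^2$, and let $k^*$ be the least index with $t_{k^*}\ge t$, so that $t_{k^*}<8t$. Call $j$ \emph{good} if each of the following events has $\PP_j$-probability at most $1/8$:
\begin{itemize}
\item $A(q,q)$, for the walk with horizon $t_0$;
\item $A(t_{k-1},2q)$, for the walk with horizon $t_k$, $1\le k\le k^*$.
\end{itemize}
In \eqref{key} we may take $\zeta=1/q$ for the first event and $\zeta=1/8$ for the others. In all cases $n+1/\zeta\le3q$. So the fraction of indices that are not good is at most
$$8\cdot14\sum_{k\le k^*}\sqrt{3qt_k/N}\le1000\sqrt{qt/N}.$$

Fix a good $j$ and put $\psi(r)=r\,g_j(r)$. We prove by induction that
\begin{equation}\label{psi}
\psi(t_k)\ge q^2/8,\qquad0\le k\le k^*.
\end{equation}
This suffices, since it gives $g_j(t)\ge g_j(t_{k^*})\ge q^2/(64t)>\eps$.

For $k=0$, \eqref{dual} gives $g_j(t_0)\ge7/8$. Let $k\ge1$, assume \eqref{psi} for the smaller indices, and set $s=t_{k-1}$. We first note that
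\begin{equation}\label{weak}
\psi(r)\ge q/2,\qquad q\le r\le s.
\end{equation}
For $r\le t_0$ this follows from $g_j(r)\ge7/8$. For $t_{i-1}\le r\le t_i$ with $i<k$, it follows from $\psi(r)\ge\psi(t_i)/8\ge q^2/64$.

If $\psi(t_k)\ge\psi(s)$ there is nothing to prove. So assume $g_j(t_k)<g_j(s)/8\le1/8$, and consider the walk with horizon $t_k$. Let $\rho$ be the largest day $r<s$ on which it jumps, if there is one. By \eqref{u}, after a jump on day $r$ the conditional probability that $X_0\ne j$ is at least $g_j(r)/2$. The event $\{\rho=r\}$ is decided before the landing point is drawn. Hence
\begin{equation}\label{renew}
g_j(t_k)\ge\frac12\sum_{r<s}g_j(r)\,\PP_j(\rho=r).
\end{equation}
In particular, $\rho$ exists with probability at most $2g_j(t_k)/g_j(s)\le1/4$.

Let $\mathcal E$ be the event that the days $r<s$ contain no jump and more than $2q$ marked moves. Since $j$ is good,
$$\PP_j(\mathcal E)\ge\PP_j(X_0=j)-\tfrac18-\tfrac14\ge\tfrac12.$$
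For $r<s$, let $C_r$ be the event that there is a marked move on day $r$ and no jump on days $r+1,\dots,s-1$. Then $\PP_j(\rho=r)\ge(r/t_k)\PP_j(C_r)$. On $\mathcal E$, at least $q$ of the events $C_r$ with $q\le r<s$ occur. By \eqref{renew} and \eqref{weak},
$$\psi(t_k)\ge\frac12\sum_{q\le r<s}\psi(r)\PP_j(C_r)\ge\frac q4\cdot q\,\PP_j(\mathcal E)\ge\frac{q^2}8.$$
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Uniformly in $N\ge2$ and $\eps\in(0,1/2]$,
$$\min_{P,\Lambda,L}T_\eps(P,\Lambda,L)\asymp\min\{N,(N^2/\eps)^{1/3}\}.$$
This order is attained by $(R,\lambda I_N,I_N)$, with $\lambda=(\eps/N^2)^{1/3}$ if $\eps>1/N$ and $\lambda=0$ otherwise.
\end{theorem}

\begin{proof}
At $t=T_\eps$ we have $g_j(t)\le\eps$ for all $j$, so Proposition \ref{lower} gives $T_\eps\ge\TT(N,\eps)/8000^2$. If $\eps>1/N$, the stated $\lambda$ is at least $N^{-2}$ and gives $\beta=(N^2/\eps)^{1/3}$ in Proposition \ref{ring} ii). Otherwise, Proposition \ref{ring} i) gives $T_\eps\le N-1$.
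\end{proof}

Combining Proposition \ref{ring} with Proposition \ref{coeff} gives the dependence on $\lambda$.

\begin{theorem}\label{tradeoff}
Uniformly in $N\ge2$ and $\lambda\in[0,1]$, the minimum of $T_{1/2}(P,\lambda I_N,L)$ over $P$ and $L$ is, up to absolute constants,
$$\begin{cases}
N,&0\le\lambda\le N^{-2},\\
N^{1/2}\lambda^{-1/4},&N^{-2}\le\lambda\le N^{-2/3},\\
N\lambda^{1/2},&N^{-2/3}\le\lambda\le1.
\end{cases}$$
\end{theorem}

\begin{remark}
The lower bound does not rest on one slow agent or one badly placed expert. By Proposition \ref{lower}, at times $o(\TT(N,\eps))$ even the mean gap exceeds $\eps$, for all but a vanishing fraction of the positions of the expert. Also, by Proposition \ref{coeff} i) with $\lambda=1$, every mixture of stubborn and unprejudiced agents needs at least linear time.
\end{remark}

\section{Exact asymptotics when all agents are equally open minded}

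In this section $\eps$ is fixed and $N\to\infty$, possibly along a subsequence.

\textbf{Assumption 3} [\textit{Critical scaling}]. $\Lambda=\lambda I_N$, where $\lambda N^{2/3}\to\xi\in(0,\infty)$.

Define
\begin{align*}
\phi(x)&=\int_0^\infty(e^{-s^2/2}-x)_+\,ds, &&x\ge0,\\
\Gamma(x)&=\int_0^x\frac{ds}{\phi(s)}, &&0\le x<1,\\
\chi(x)&=(x-1+e^{-x})\,x^{-3/2}, &&x>0.
\end{align*}
Fix $\theta>0$ and put
$$T=\lfloor\theta N^{2/3}\rfloor,\qquad n=2\lceil N^{1/2}\rceil,\qquad h=\lceil N^{1/4}\rceil.$$
Summing a geometric series gives
\begin{equation}\label{S}
S_N:=\frac1{N\sqrt\lambda}\sum_{t<T}\eta(t)\ \longrightarrow\ \theta^{3/2}\chi(\xi\theta).
\end{equation}
By dominated convergence, the function $s\mapsto w_{\lfloor s/\sqrt\lambda\rfloor}$ tends to $e^{-s^2/2}$ in $L^1(0,\infty)$. Since $n\sqrt\lambda\to\infty$ and $h\sqrt\lambda\to0$, we obtain, uniformly in $x\ge0$,
\begin{align}
\sqrt\lambda\sum_{r=0}^n(w_r-x)_+&\to\phi(x),\label{R1}\\
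\sqrt\lambda\sum_{r\ge0}(w_{(r-h)_+}-x)_+&\to\phi(x).\label{R2}
\end{align}

\begin{proposition}\label{sharpup}
Under Assumption 3, if $\theta^{3/2}\chi(\xi\theta)>\Gamma(1-\eps)$, then $T_\eps(R,\lambda I_N,I_N)\le T$ for all large $N$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,\eps/4)$. All estimates below are uniform in ${\bf y}(0)$. We first claim that, for large $N$,
\begin{equation}\label{maxmean}
F(s+n)\le g(s)+2\delta\qquad\text{for all }s\ge0.
\end{equation}
This is trivial if $g(s)+2\delta\ge1$. Otherwise put $\gamma=g(s)+\delta<1-\delta$. By Markov's inequality, at least $\delta N$ agents have gap at most $\gamma$ on day $s$. Since $\min\{n,\lambda n^2\}\to\infty$, Lemma \ref{pull} ii) gives \eqref{maxmean}.

Let $j$ be an expert and set $x(t)=1-F(t)+2\delta$. For $t\ge2n$, let $K$ consist of the agents $j+r$ with $0\le r\le n$ and $w_r\ge x(t)$. If $k\in K$ and $n\le s\le t-n$, then \eqref{front} and \eqref{maxmean} give
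$$f_k(s)\le F(t)-2\delta\le g(s).$$
This means that $y_k(s)/\|{\bf y}(s)\|_1\ge1/N$. Discarding the remaining terms of the sum in \eqref{sol}, of which there are at most $2n$, we get $m_{ik}(t)\ge(\eta(t)-2n\lambda)_+/N$. By Lemma \ref{pull} i) and \eqref{front},
$$x(t+1)-x(t)\ge\frac{(\eta(t)-2n\lambda)_+}N\sum_{r=0}^n(w_r-x(t))_+.$$
This also holds for $t<2n$, where the right side vanishes.

Suppose that $F(T)>\eps$. Then $x(t)\le1-\eps+2\delta<1$ for $t\le T$. By \eqref{R1}, for large $N$ the last sum is at least $(1-\delta)\phi(x(t))/\sqrt\lambda$. Since $\Gamma$ is convex,
$$\Gamma(x(t+1))-\Gamma(x(t))\ge(1-\delta)\frac{\eta(t)-2n\lambda}{N\sqrt\lambda}.$$
Summing over $t<T$ gives
$$\Gamma(1-\eps+2\delta)\ge(1-\delta)S_N-O(N^{-1/6}).$$
By \eqref{S}, this is false if $\delta$ is small and $N$ is large.
\end{proof}

We now show that no other network beats the ring at leading order.

\begin{proposition}\label{sharplow}
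Under Assumption 3, if a sequence of designs satisfies $T_\eps(P,\lambda I_N,L)\le T$, then $\theta^{3/2}\chi(\xi\theta)\ge\Gamma(1-\eps)$.
\end{proposition}

\begin{proof}
For given $N$ and $j$, take $y_j(0)=1$ and $y_i(0)=a$ for $i\ne j$, and let $a\uparrow1$. All ratios $y_k(s)/\|{\bf y}(s)\|_1$ tend to $1/N$. By \eqref{f} and \eqref{sol}, ${\bf 1}_N-{\bf f}(t)$ converges for each $t$ to a vector ${\bf z}(t)\in[0,1]^N$. These vectors are nondecreasing in $t$ and start from ${\bf z}(0)={\bf e}_j$. If $v(t)$ denotes the mean of ${\bf z}(t)$, then
\begin{equation}\label{z}
\begin{split}
{\bf z}(t+1)\le\max\{&{\bf z}(t),\\
&(1-\eta(t))P{\bf z}(t)+\eta(t)v(t){\bf 1}_N\}.
\end{split}
\end{equation}
By hypothesis, $v(T)\ge1-\eps$. Define
\begin{equation}\label{b}
b(0)=0,\qquad b(t+1)=b(t)+\eta(t)(v(t)-b(t)).
\end{equation}

Let $H_j\in\{0,1,\dots,\infty\}$ be the hitting time of $j$ for the Markov chain with transition matrix $P$ and uniform initial state. The chain occupies one state at a time, so
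\begin{equation}\label{one}
\sum_{j=1}^N\PP(H_j=r)\le1\qquad\text{for every finite }r.
\end{equation}
Hence $\sum_j\EE[w_{H_j}]\le\sum_rw_r=O(N^{1/3})$. Call $j$ \emph{typical} if $\EE[w_{H_j}]\le\omega:=N^{-1/2}$. There are $N'=N-O(N^{5/6})$ typical indices.

Fix a typical $j$. By Lemma \ref{compare} i) in the Appendix, $0\le v(t)-b(t)\le\omega$. So the increments of $b$ lie in $[0,\omega]$, and $b(n)\le\lambda n^2\omega$. For $x\geq0$, put
\begin{align*}
\Phi_j(x)&=\EE[(w_{(H_j-h)_+}-x)_+]+1/N,\\
\tilde b(t)&=b(t)-(\lambda n^2+h+1)\omega.
\end{align*}
The shift in $\tilde b$ is $O(N^{-1/6})$.

Let $t<T$ and $0\le x\le\tilde b(t+1)$. Then $x\le b(t)-b(n)-h\omega$, which also forces $t>n$. Since $\lambda nh$ is of order $N^{1/12}$, we have $(1-\lambda)^{nh}(1+T\omega)\le1/N$ for large $N$. Lemma \ref{compare} ii) therefore gives
$$\tilde b(t+1)-\tilde b(t)\le\eta(t)\Phi_j(x).$$
Thus the integral of $1/\Phi_j$ over the nonnegative part of $[\tilde b(t),\tilde b(t+1)]$ is at most $\eta(t)$. Fix $x_0\in(0,1-\eps)$. For large $N$ these intervals cover $[0,x_0]$, so
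\begin{equation}\label{int}
\int_0^{x_0}\frac{dx}{\Phi_j(x)}\le N\sqrt\lambda\,S_N.
\end{equation}

By \eqref{one} and \eqref{R2}, $\sum_j\Phi_j(x)\le(\phi(x)+o(1))/\sqrt\lambda$ uniformly in $x$. Average \eqref{int} over the typical $j$ and use Jensen's inequality. This gives
$$\frac{N'}N\int_0^{x_0}\frac{dx}{\phi(x)+o(1)}\le S_N.$$
It remains to let $N\to\infty$ and then $x_0\uparrow1-\eps$.
\end{proof}

Optimizing over $\xi$ gives the leading constant.

\begin{theorem}\label{sharp}
Fix $\eps\in(0,1/2]$. Let $x^*\approx2.149$ be the maximizer of $\chi$, so that $\chi(x^*)\approx0.4017$. Then
$$\lim_{N\to\infty}\ \min_{P,\lambda,L}\frac{T_\eps(P,\lambda I_N,L)}{N^{2/3}}=\theta^*:=\left(\frac{\Gamma(1-\eps)}{\chi(x^*)}\right)^{2/3}.$$
The limit is attained by the ring with $L=I_N$ and $\lambda=(x^*/\theta^*)N^{-2/3}$.
\end{theorem}

\begin{proof}
The derivative of $\chi$ has the sign of $3-x-(2x+3)e^{-x}$. This function vanishes at $0$ together with its derivative, is convex on $(0,1/2)$, is concave afterwards, and tends to $-\infty$. So $x^*$ exists and is unique.

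For fixed $\xi$, the function $\theta^{3/2}\chi(\xi\theta)=\xi^{-3/2}(\xi\theta-1+e^{-\xi\theta})$ is strictly increasing in $\theta$. With $\xi=x^*/\theta^*$, Proposition \ref{sharpup} therefore applies to every $\theta>\theta^*$.

Conversely, suppose that $T_\eps\le\theta N^{2/3}$ along a sequence of designs with $\Lambda=\lambda I_N$. Since $T_{1/2}\le T_\eps$, Theorem \ref{tradeoff} confines $\lambda N^{2/3}$, for large $N$, to a compact subset of $(0,\infty)$. So Assumption 3 holds along a subsequence. Proposition \ref{sharplow} gives $\theta^{3/2}\chi(x^*)\ge\Gamma(1-\eps)$, that is, $\theta\ge\theta^*$.
\end{proof}

\begin{remark}
For the ring of Theorem \ref{sharp}, the weight $(1-\lambda)^{T_\eps}$ that remains on the initial prejudice at the learning time tends to $e^{-x^*}\approx0.117$. This value does not depend on $\eps$.
\end{remark}

\section{Conclusions}

In the model of \cite{DPV}, prejudices that say nothing about the skills can cut the worst-case learning time, at a fixed accuracy, from order $N$ to order $N^{2/3}$, provided that they fade at the right rate. No design improves on this order. The advantage in order of magnitude shrinks as the accuracy increases, and disappears at $\eps=1/N$. We have not optimized the absolute constants of Section IV. The exact constant of Section V is proved only for a common perception coefficient, and whether unequal coefficients can lower it remains open.

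\appendix
\section*{Technical Lemmas}

\begin{lemma}\label{marks}
Consider any design and, under Assumption 2, the walk of Section IV with horizon $t$. Let $1\le s\le t$ and $n\ge0$ be integers, and let $\zeta\in(0,1]$ satisfy $\eta_i(s)\ge\zeta\eta_i(t)$ for all $i$. Then \eqref{key} holds.
\end{lemma}

\begin{proof}
The jumps cut the walk into \emph{legs}, each jump being counted in the leg that it ends. Let $J$ be the number of legs. Whether a new leg begins is decided before its starting point is drawn. Given the past, that point has a law with entries in $[1/(2N),2/N]$, by \eqref{u}.

At the start of each leg we draw in advance an \emph{itinerary} $(V_r,B_r)_{r\ge0}$. Here $V$ is a Markov chain with matrix $P$, issued from the starting point. Given $V$, the $B_r$ are independent Bernoulli variables with means $\eta_{V_r}(t)$. Move number $r+1$ of the leg is marked if $B_r=1$, and leads to $V_{r+1}$ unless it is a jump. Waiting and jumping are still decided by fresh randomness, so the law of the walk is unchanged. The law $\PP^i$ of an itinerary issued from $i$ does not depend on $j$. Put
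$$Z_r=B_0+\dots+B_{r-1},\qquad\sigma=\inf\{r:Z_r\ge1\}.$$

Let $\nu_i$ be the least $r\in\{1,\dots,t\}$ with $\PP^i(\sigma\le r)\ge1/2$, or $t+1$ if there is none. Fix $\delta\in(0,1]$. Let $\tau$ be the $\lceil\delta N\rceil$-th largest of the $\nu_i$, and set $G=\{i:\nu_i\le\tau\}$. Fewer than $\delta N$ agents lie outside $G$, and at least $\delta N$ agents have $\nu_i\ge\tau$.

\emph{The number of legs.} Call a leg \emph{long} if its itinerary has $\sigma\ge\tau$. If $\nu_i\ge\tau$, then $\PP^i(\sigma\ge\tau)\ge1/2$. So each new leg is long with conditional probability at least $\delta/4$. Every long leg, except possibly the last leg of the walk, takes at least $\tau$ days. Hence there are at most $t/\tau+1\le3t/\tau$ long legs. For every $j$ we obtain
\begin{equation}\label{legs}
\EE_j[J]\le\frac{12t}{\delta\tau}.
\end{equation}

\emph{The number of visits between marks.} For $z\ge0$, let $U_z$ count the indices $r\le t$ with $V_r\in G$ and $Z_r=z$. We claim that
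\begin{equation}\label{visits}
\EE^i[U_z]\le2\tau\qquad\text{for all }i\text{ and }z.
\end{equation}
This is clear if $\tau=t+1$. Otherwise, let $r_1$ be the first counted index, and $r_{k+1}$ the first counted index that is at least $r_k+\tau$. Since $V_{r_k}\in G$, the Markov property shows that one of $B_{r_k},\dots,B_{r_k+\tau-1}$ equals $1$ with conditional probability at least $1/2$. In that case $r_{k+1}$ does not exist. So the expected number of indices $r_k$ is at most $2$, and each accounts for at most $\tau$ counted indices.

\emph{The probability of reaching the expert.} Say that a leg \emph{succeeds} if it starts at $j$, or reaches $j$ along its itinerary after making at most $n$ marked moves on days smaller than $s$. On $A(s,n)$ the last leg succeeds.

Let $H$ be the first index with $V_H=j$. Success requires $H\le t$. Since the days are met in decreasing order, it also requires that the first $(Z_H-n)_+$ marked moves of the leg occur on days at least $s$ and are not jumps. On such days a marked move is a jump with conditional probability at least $\zeta$. Given the past and the itinerary, the probability of success is therefore at most
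$$W_j:=\begin{cases}(1-\zeta)^{(Z_H-n)_+},&H\le t,\\0,&\text{otherwise.}\end{cases}$$
Summing over the legs,
\begin{equation}\label{union}
\PP_j(A(s,n))\le\EE_j[J]\cdot\frac2N\sum_i\EE^i[W_j].
\end{equation}
Distinct agents have distinct hitting indices, so \eqref{visits} gives
$$\sum_{j\in G}\EE^i[W_j]\le\sum_{z\ge0}(1-\zeta)^{(z-n)_+}\EE^i[U_z]\le2\tau\Big(n+\frac1\zeta\Big).$$

When this is combined with \eqref{legs} and \eqref{union}, $\tau$ cancels. With $x=t(n+1/\zeta)/N$ we get
$$\frac1N\sum_{j=1}^N\PP_j(A(s,n))\le\delta+\frac{48x}\delta.$$
If $7\sqrt x\le1$, take $\delta=7\sqrt x$. Otherwise \eqref{key} is trivial.
\end{proof}

\begin{lemma}\label{compare}
Let ${\bf z}$, $v$, $b$ and $H_j$ be as in the proof of Proposition \ref{sharplow}.
\begin{itemize}
\item[i)] For all $t$, $0\le v(t)-b(t)\le\EE[w_{H_j}]$.
\item[ii)] Suppose that $\EE[w_{H_j}]\le\omega$, $t\ge n$ and $0\le x\le b(t)-b(n)-h\omega$. Then $v(t)-b(t)$ is at most
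$$\EE[(w_{(H_j-h)_+}-x)_+]+(1-\lambda)^{nh}(1+t\omega).$$
\end{itemize}
\end{lemma}

\begin{proof}
Since $v$ is nondecreasing, \eqref{b} gives $b(t)\le v(t)\le1$ by induction. Hence $\Delta(t):=b(t+1)-b(t)\ge0$. Define nonnegative numbers $E_r(t)$ by $E_0(t)=1-b(t)$, $E_\infty(t)=0$ and, for finite $r\ge1$, by $E_r(0)=0$ and
$$E_r(t+1)=\max\{E_r(t)-\Delta(t),\,(1-\lambda)^tE_{r-1}(t)\}.$$
We claim that
\begin{equation}\label{dom}
z_i(t)\le b(t)+\EE^i[E_{H_j}(t)],
\end{equation}
where $\EE^i$ refers to the chain started at $i$. This is an equality if $i=j$ or $t=0$. Assume it at time $t$ and let $i\ne j$, so that $H_j\ge1$. By \eqref{b} and the Markov property, the $i$-th entries of the two vectors on the right of \eqref{z} are at most
\begin{gather*}
b(t+1)+\EE^i[E_{H_j}(t)-\Delta(t)],\\
b(t+1)+(1-\lambda)^t\,\EE^i[E_{H_j-1}(t)],
\end{gather*}
respectively. Both are at most $b(t+1)+\EE^i[E_{H_j}(t+1)]$, which proves \eqref{dom}. Averaging over $i$,
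\begin{equation}\label{vb}
v(t)-b(t)\le\EE[E_{H_j}(t)].
\end{equation}

i) By induction on $t$, we have $E_r(t)=0$ for $r>t$ and $E_r(t)\le w_r$ for all $r$. The second statement uses $(1-\lambda)^tw_{r-1}\le w_r$ for $1\le r\le t+1$. Now apply \eqref{vb}.

ii) By i), $\Delta(t)\le\omega$. Put $\vartheta=(1-\lambda)^n$. We claim that, for $t\ge n$ and finite $r$,
$$E_r(t)\le\max_{0\le k\le r}\vartheta^k\big(w_{r-k}-b(t)+b(n)+k\omega\big)_+.$$
This holds if $t=n$ or $r=0$. In the inductive step, the first term of the recursion is handled by the inequality $\vartheta^ka_+-\Delta(t)\le\vartheta^k(a-\Delta(t))_+$, valid for all real $a$. For the second term we replace $k$ by $k+1$, using $(1-\lambda)^t\le\vartheta$ and $\Delta(t)\le\omega$.

Only $r\le t$ matters in \eqref{vb}. The terms with $k\le h$ are at most $(w_{(r-h)_+}-x)_+$, and those with $k>h$ are at most $\vartheta^h(1+t\omega)$. This proves ii).
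\end{proof}

\begin{thebibliography}{13}

\bibitem{Ask}
O.~Askarisichani, E.~Y. Huang, K.~K. Sato, N.~E. Friedkin, F.~Bullo, and A.~K. Singh.
Expertise and confidence explain how social influence evolves along intellective tasks. arXiv:2011.07168.

\bibitem{Ballotta}
L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini.
Friedkin-Johnsen model with diminishing competition. arXiv:2409.12601.

\bibitem{DPV}
G.~De Pasquale and M.~E. Valcher.
Modeling the cooperative process of learning a task. {\em European Control Conference}, 2022. arXiv:2204.08519.

\bibitem{Fang}
C.~Fang, J.~Lee, and M.~A. Schilling.
Balancing exploration and exploitation through structural design: the isolation of subgroups and organizational learning. {\em Organization Science}, 21(3):625--642, 2010.

\bibitem{HL}
R.~A. Holley and T.~M. Liggett.
Ergodic theorems for weakly interacting infinite systems and the voter model. {\em Annals of Probability}, 3(4):643--663, 1975.

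\bibitem{Huang}
E.~Y. Huang, D.~Paccagnan, W.~Mei, and F.~Bullo.
Assign and appraise: achieving optimal performance in collaborative teams. arXiv:2008.09817.

\bibitem{Lazer}
D.~Lazer and A.~Friedman.
The network structure of exploration and exploitation. {\em Administrative Science Quarterly}, 52(4):667--694, 2007.

\bibitem{March}
J.~G. March.
Exploration and exploitation in organizational learning. {\em Organization Science}, 2(1):71--87, 1991.

\bibitem{Mei}
W.~Mei, N.~E. Friedkin, K.~Lewis, and F.~Bullo.
Dynamic models of appraisal networks explaining collective learning. {\em IEEE Trans. Automatic Control}, 63(9):2898--2912, 2018.

\bibitem{OT}
A.~Olshevsky and J.~N. Tsitsiklis.
A lower bound for distributed averaging algorithms. arXiv:1003.5941.

\bibitem{Pittel}
B.~Pittel.
On spreading a rumor. {\em SIAM J. Applied Mathematics}, 47(1):213--223, 1987.

\bibitem{Wegner}
D.~M. Wegner.
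Transactive memory: a contemporary analysis of the group mind. In {\em Theories of Group Behavior}, pages 185--208. Springer, 1987.

\bibitem{XB}
L.~Xiao and S.~Boyd.
Fast linear iterations for distributed averaging. {\em Systems \& Control Letters}, 53:65--78, 2004.

\end{thebibliography}

\end{document}
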